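# Central limit theorem and invariance principles for ergodic quantum processes under the mixing conditions of Doukhan–Massart–Rio and Ibragimov

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ergodic quantum process is a composition $\Phi^{(n)}$ of positive maps on $D\times D$ matrices, drawn from a stationary ergodic sequence. For processes that eventually become strictly positive, Pathirana and Schenker proved a central limit theorem for $\ln\langle Y,\Phi^{(n)}(X)\rangle$. We keep eventual strict positivity and weaken their moment and mixing hypotheses. Under strong mixing, it suffices that the stationary logarithmic growth increment satisfy the quantile condition of Doukhan, Massart and Rio. No moment of the maps themselves is needed, and for polynomial mixing rates the condition is sharp. Under $\rho$-mixing, for maps with second logarithmic moments, we replace $\sum_n\rho_n<\infty$ by $\sum_j\rho_{2^j}<\infty$. If the increment has a moment of order $p>2$ and its partial sums have unbounded variance, then $\rho_n\to0$ suffices, with normalization by their standard deviation. The invariance principles of Donsker and Strassen hold in the first two settings, provided that in the first the quantile condition is imposed on the maps. An exponentially $\rho$-mixing qubit process shows that a second moment of the increment alone does not give the central limit theorem.

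## 1. Introduction and main results

A *quantum operation* is a completely positive, trace non-increasing map on matrices. It describes one time step of an open quantum system, possibly with loss or post-selection. When the environment fluctuates in a stationary way, the successive operations form a stationary sequence $(\varphi_k)$, and the evolution up to time $n$ is $\Phi^{(n)}=\varphi_n\circ\cdots\circ\varphi_1$. Movassagh and Schenker [16, 17] introduced these *ergodic quantum processes*. They showed that the initial state is forgotten if $\Phi^{(n)}$ is eventually strictly positive.

Pathirana and Schenker [19] then proved a law of large numbers and a central limit theorem for $\ln\langle Y,\Phi^{(n)}(X)\rangle$, extending Hennion's work [11] on non-negative matrices. They assume that the logarithms of the largest and smallest expansion of $\varphi_0^*$ lie in $L^p$, together with a projective condition of Gordin type. They verify that condition in two cases:

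$$
p>2\ \text{ and }\ \sum_n\alpha_n^{(p-2)/p}<\infty,\qquad\text{or}\qquad p=2\ \text{ and }\ \sum_n\rho_n<\infty. \tag{1.1}
$$

Much finer results are available for independent factors; see for example [5, 23]. Recent limit theorems for disordered quantum trajectories [10, 18] treat different quantities, namely additive functionals of the outcomes or of the posterior states. For general mixing products, we know of no hypotheses weaker than (1.1).

In this paper, eventual strict positivity is assumed throughout, and (1.1) is replaced by the conditions that Doukhan, Massart and Rio [8] and Ibragimov [12] found for sums of real variables. Let $x_0$ be the stationary increment of the logarithmic growth, and let $W_0\ge|x_0|$ be the size of $\varphi_0$ that is controlled in [19]. Both are defined in (2.2) below. The results compare as follows.

| Mixing | Hypotheses in [19] | Hypotheses here |
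|---|---|---|
| $\alpha$ | $W_0\in L^p$, $p>2$, and $\sum\alpha_n^{(p-2)/p}<\infty$ | the quantile condition for $x_0$, and nothing on $W_0$ |
| $\rho$ | $W_0\in L^2$ and $\sum\rho_n<\infty$ | $W_0\in L^2$ and $\sum\rho_{2^j}<\infty$ |
| $\rho$, no rate | not covered | $x_0\in L^p$, $p>2$, $\rho_n\to0$, and unbounded variance; normalization by the standard deviation |

We also prove functional and almost sure invariance principles. They hold in the setting of the second row, and in that of the first row if $W_0$ satisfies the quantile condition.

The scalar theorems cannot simply be quoted, because $x_0$ depends on infinitely many maps and its translates need not inherit their mixing coefficients. This obstruction is real: we show that Ibragimov's finite variance theorem becomes false if its moment hypothesis is placed on $x_0$ alone. The main new estimates control the joint occurrence of a large increment and a long stretch without contraction (Lemmas 5.2, 5.3 and 6.1).

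The remaining sections have the following contents.

1. §2 fixes notation and states the results.
2. §3 recalls the contraction theory and reduces the problem to a Birkhoff sum, without moment assumptions.
3. §4 proves the central limit theorem under projective conditions (Theorem 1).
4. §5 treats the mixing conditions (Theorems 2 and 3).
5. §6 proves the invariance principles (Theorem 4).
6. §7 constructs the counterexample (Theorem 5).

## 2. Formal statement of the main results

### 2.1. Positive linear maps

Let $\mathbb M_D$ be the space of complex $D\times D$ matrices, with the trace norm and the inner product $\langle A,B\rangle=\operatorname{tr}A^*B$. Linear maps on $\mathbb M_D$ carry the induced norm, and $\phi^*$ is the adjoint of $\phi$. We write $\mathbb S_D$ for the set of *states*, that is, positive semi-definite matrices of trace one. The positive definite states form the subset $\mathbb S_D^\circ$.

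A linear map $\phi$ is *positive* if it sends states to positive semi-definite matrices, and *strictly positive* if it sends them to positive definite matrices. In the terminology of [19], a positive map is *non-destructive* if it annihilates no state, and *non-transient* if its adjoint is non-destructive. A non-transient map preserves positive definiteness. For non-destructive $\phi$ we set

$$
\phi\cdot X=\frac{\phi(X)}{\operatorname{tr}\phi(X)},\qquad v(\phi)=\min_{X\in\mathbb S_D}\|\phi(X)\|>0 .
$$

### 2.2. Ergodic quantum processes

Throughout, $\theta$ is an invertible, ergodic, measure preserving map of a probability space $(\Omega,\mathcal F,\mathbb P)$, and $\varphi_0$ is a random positive map. Neither complete positivity nor a trace condition is required. Put $\varphi_k=\varphi_0\circ\theta^k$ for $k\in\mathbb Z$, and

$$
\Phi_{a,b}=\varphi_b\circ\cdots\circ\varphi_{a+1},\qquad \Phi_{a,a}=\mathrm{id},\qquad\Phi^{(n)}=\Phi_{0,n}.
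$$

Let $\tau$ be the least $n\ge1$ such that $\Phi^{(k)}$ is strictly positive for all $k\ge n$.

**Assumption 1.** Almost surely, $\tau<\infty$.

Under this assumption the following holds almost surely ([17]; see [19, §2.2 and Lemma 3.9]). Every $\varphi_k$ is non-destructive and non-transient. For every $k$ there is $Z_k=Z_0\circ\theta^k\in\mathbb S_D^\circ$ such that

$$
Z_k=\lim_{n\to\infty}(\varphi_k^*\circ\cdots\circ\varphi_n^*)\cdot Y\quad(Y\in\mathbb S_D),\qquad \varphi_k^*\cdot Z_{k+1}=Z_k. \tag{2.1}
$$

Define the *increment* and the *envelope* by

$$
x_k=\ln\|\varphi_k^*(Z_{k+1})\|,\qquad W_k=\big|\ln\|\varphi_k^*\|\big|+\big|\ln v(\varphi_k^*)\big|. \tag{2.2}
$$

Then $|x_k|\le W_k$, and Assumption $2_p$ of [19] says that $W_0\in L^p$. When $x_0\in L^2$, set

$$
l=\mathbb E x_0,\qquad \xi_k=x_k-l,\qquad S_n=\sum_{k=1}^n\xi_k,\qquad s_n=\|S_n\|_2 .
$$

The quantity we study is

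$$
\Gamma_n(X,Y)=\ln\langle Y,\Phi^{(n)}(X)\rangle-nl\qquad(n\ge\tau,\ X,Y\in\mathbb S_D),
$$

with the convention $\Gamma_n=0$ for $0\le n<\tau$. In all statements, $(X_n)$ and $(Y_n)$ are arbitrary sequences of states. They may be random and may depend on the whole process.

Finally, let $\mathcal F_n=\sigma(\varphi_k:k\le n)$ and $\mathcal F^n=\sigma(\varphi_k:k\ge n)$. By (2.1), $x_k$ is $\mathcal F^k$-measurable.

### 2.3. Central Limit Theorem

We begin with two projective criteria. They are reverse time forms of conditions of Dedecker and Rio [7] and of Maxwell and Woodroofe [14].

**Theorem 1 (Central Limit Theorem).** *Suppose that Assumption 1 holds, that $x_0\in L^2$, and that one of the following two conditions holds:*

$$
\sum_{n\ge1}\mathbb E\Big[(1+|\xi_n|)\,\big|\mathbb E[\xi_0|\mathcal F^n]\big|\Big]<\infty, \tag{DR}
$$

$$
\sum_{j\ge0}2^{-j/2}e_{2^j}<\infty,\qquad\text{where } e_n=\big\|\mathbb E[S_n|\mathcal F^{n+1}]\big\|_2 . \tag{MW}
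$$

*Then $\sigma^2=\lim_n s_n^2/n$ exists and is finite, and $\Gamma_n(X_n,Y_n)/\sqrt n$ converges in distribution to $\mathcal N(0,\sigma^2)$. Under* (DR) *we have $\sigma^2=\mathbb E\xi_0^2+2\sum_{n\ge1}\mathbb E[\xi_0\xi_n]$, and $\sigma=0$ if and only if the sequence $\Gamma_n(X_n,Y_n)$ is tight.*

Theorem 2 of [19] assumes $W_0\in L^p$ and $\sum_n\|\mathbb E[\xi_0|\mathcal F^n]\|_q<\infty$, where $p\ge2$ and $1/p+1/q=1$. By Hölder's inequality this implies (DR), so that theorem is contained in Theorem 1.

We now turn to mixing conditions. For $n\ge1$ let

$$
\alpha_n=\sup_{A\in\mathcal F_0,\,B\in\mathcal F^n}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|,\qquad
\rho_n=\sup_{f\in L^2(\mathcal F_0),\,g\in L^2(\mathcal F^n)}|\operatorname{Corr}(f,g)|,
$$

and put $\alpha_0=1$. The quantile function of a real random variable $V$ is $Q_V(u)=\inf\{x\ge0:\mathbb P(|V|>x)\le u\}$. We say that $V$ satisfies the *quantile condition* if

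$$
\sum_{n\ge0}\int_0^{\alpha_n}\big(1+Q_V(u)\big)^2\,du<\infty. \tag{Q}
$$

This implies $V\in L^2$, and it passes to every $V'$ with $|V'|\le C(1+|V|)$. The next two theorems are our main results.

**Theorem 2.** *Suppose that Assumption 1 holds.*

**(A)** *If $x_0$ satisfies* (Q), *then* (DR) *holds.*

**(B)** *If $W_0\in L^2$ and $\sum_{j\ge0}\rho_{2^j}<\infty$, then* (MW) *holds.*

*In both cases, $\Gamma_n(X_n,Y_n)/\sqrt n$ converges in distribution to $\mathcal N(0,\sigma^2)$.*

**Theorem 3.** *Suppose that Assumption 1 holds, that $x_0\in L^p$ for some $p>2$, and that $\rho_n\to0$. Then exactly one of the following occurs.*

1. *The sequence $(s_n)$ is bounded, and $\Gamma_n(X_n,Y_n)$ is tight.*
2. *We have $s_n^2=n^{1+o(1)}$, and $\Gamma_n(X_n,Y_n)/s_n$ converges in distribution to $\mathcal N(0,1)$.*

**Remark 2.1.** Since $\int_0^\alpha Q_V^2\le\alpha^{(p-2)/p}\|V\|_p^2$, the first case of (1.1) implies (Q) for $W_0$, and hence for $x_0$. Condition (Q) for $x_0$ also holds in the following situations [8]:

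- $x_0\in L^p$ with $p>2$, and $\sum_n n^{2/(p-2)}\alpha_n<\infty$;
- $\alpha_n$ decays exponentially and $\mathbb E[x_0^2\ln(1+|x_0|)]<\infty$.

In the first situation, the gain in the rate over (1.1) is logarithmic. In the second, $x_0$ need not lie in any $L^p$ with $p>2$. Part (B) allows $\rho_n=(\ln n)^{-1-\varepsilon}$, where (1.1) requires a summable sequence.

### 2.4. Invariance principles

**Theorem 4.** *Suppose that Assumption 1 holds. Suppose also that either $W_0$ satisfies* (Q), *or $W_0\in L^2$ and $\sum_j\rho_{2^j}<\infty$. Let $\sigma$ be as in Theorem 1.*

1. *The processes $t\mapsto n^{-1/2}\,\Gamma_{\lfloor nt\rfloor}(X_{\lfloor nt\rfloor},Y_{\lfloor nt\rfloor})$ converge in distribution, in the Skorokhod space on $[0,1]$, to $\sigma$ times a standard Brownian motion.*
2. *On an enlargement of the probability space there are independent $\mathcal N(0,\sigma^2)$ variables $\gamma_k$ such that*
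$$
\sup_{X,Y\in\mathbb S_D}\Big|\Gamma_n(X,Y)-\sum_{k=1}^n\gamma_k\Big|=o\big(\sqrt{n\ln\ln n}\big)\quad\text{a.s.}
$$
*In particular, $\limsup_n\Gamma_n(X_n,Y_n)/\sqrt{2n\ln\ln n}=\sigma$ almost surely.*

**Remark 2.2.** For $n\ge\tau$, the spectral radius of $\Phi^{(n)}$ is $\operatorname{tr}\Phi^{(n)}(X)$ evaluated at the Perron–Frobenius state. The norm of $\Phi^{(n)}$ is within a factor $2$ of $\max_X\operatorname{tr}\Phi^{(n)}(X)$. So Theorems 1–4 also apply to the logarithms of the spectral radius and of the norm. They apply to the products of non-negative matrices in [11] as well: represent a matrix $(a_{ij})$ by the map sending $X$ to the diagonal matrix with entries $\sum_j a_{ij}X_{jj}$.

### 2.5. How far the hypotheses can be weakened

Let $(f_k,\varrho_k)$ be a stationary ergodic sequence in $\mathbb R\times\mathbb S_D^\circ$, and let $\varphi_k(X)=e^{f_k}\operatorname{tr}(X)\varrho_k$. Then $\tau=1$, $x_k=f_k$, and

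$$
\ln\langle Y,\Phi^{(n)}(X)\rangle=\sum_{k=1}^nf_k+\ln\langle Y,\varrho_n\rangle. \tag{2.3}
$$

Taking $\varrho_k=I/D$ turns every scalar counterexample into one for quantum processes.

If $\alpha_n=O(n^{-a})$ with $a>1$, then (Q) follows from $\int_0^1u^{-1/a}Q_{x_0}(u)^2du<\infty$. Conversely, for each $a>1$ there is a stationary Markov chain $(\upsilon_k)$, uniformly distributed on $[0,1]$ and with $\alpha_n=O(n^{-a})$, that has the following property. For every integrable quantile function $Q$ with $\int_0^1u^{-1/a}Q^2\,du=\infty$, the centered sums of $Q(\upsilon_k)$, divided by $\sqrt n$, have no normal limit ([8]; see also [26, Chapter 9]). So Theorem 2(A) is sharp for polynomial rates and the normalization $\sqrt n$. Similarly, Bradley's examples [3] show that Theorem 3 fails for $p=2$. We do not treat the borderline scalar refinements in [13, 15, 20], which use other normalizations or intermediate moments.

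Formula (2.3) also shows that Theorem 4 needs a hypothesis beyond one on $x_0$. With independent $\varrho_k$, the last term can have arbitrarily heavy tails, while $x_0$ is unaffected.

Finally, part (A) suggests replacing $W_0$ by $x_0$ in part (B). This is possible for $D=1$, where $W_0=2|x_0|$. It is impossible for $D=2$.

**Theorem 5.** *There is a stationary ergodic sequence of quantum operations on $\mathbb M_2$ that satisfies Assumption 1, has $x_0\in L^2$ and $\rho_n\le2^{-n/2}$, and for which $\Gamma_n(I/2,I/2)/\sqrt n$ is not tight.*

## 3. Background results: contraction and reduction to a Birkhoff sum

Assumption 1 is in force in §§3–6. The letter $C$ denotes finite constants that may depend on the process and may change from line to line.

### 3.1. The contraction coefficient

For non-zero positive semi-definite $A,B$, put

$$
\mu(A,B)=\sup\{\lambda:\lambda B\le A\},\qquad h(A,B)=-\ln\big(\mu(A,B)\mu(B,A)\big),\qquad \mathrm d=\tanh(h/2).
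$$

Here $h$ is Hilbert's projective metric. It satisfies the triangle inequality and is unchanged when either argument is rescaled. The function $\mathrm d$ is the metric on $\mathbb S_D$ used in [17]. For states $A,B$ we have $\mu(A,B)\le1$ and $\mu(B,A)\le 1$. Hence, when $h(A,B)<\infty$,

$$
e^{-h(A,B)}B\le A\le e^{h(A,B)}B. \tag{3.1}
$$

For a non-destructive positive map, let $c(\phi)=\sup_{A,B\in\mathbb S_D}\mathrm d(\phi\cdot A,\phi\cdot B)\in[0,1]$.

**Lemma 3.1** ([17]; see [19, Lemma 3.4 and Corollary 3.8]). *If $\phi,\psi$ are positive, non-destructive and non-transient, then*

$$
\mathrm d(\phi\cdot A,\phi\cdot B)\le c(\phi)\,\mathrm d(A,B),\qquad c(\phi\circ\psi)\le c(\phi)c(\psi),\qquad c(\phi^*)=c(\phi).
$$

*Moreover, $c(\Phi^{(n)})\to0$ almost surely.*

The function $\operatorname{artanh}$ is convex on $[0,1)$ and vanishes at $0$. So the first inequality gives

$$
h(\phi(A),\phi(B))\le c(\phi)\,h(A,B) \tag{3.2}
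$$

for positive definite $A,B$. We write

$$
c_m=c(\Phi^{(m)})\quad(m\ge1),\qquad c_0=1,\qquad t_m=\mathbb Ec_m .
$$

Thus $c_m$ is a function of $\varphi_1,\dots,\varphi_m$, and both $c_m$ and $t_m$ decrease to $0$.

### 3.2. Local approximation of the increment

The following approximation is a variant of the one in [11] and [19, §6]. The difference is that the error is bounded in terms of $\xi_0$, not $W_0$.

**Lemma 3.2.** *Suppose $x_0\in L^2$, and put $U_k=2+|\xi_k|$. For each $m\ge0$ there is a function $y^{(m)}$ of $\varphi_0,\dots,\varphi_m$ such that*

$$
|y^{(m)}|\le U_0,\qquad|\xi_0-y^{(m)}|\le2c_mU_0 .
$$

*Proof.* Let $A=\Phi^{(m)*}\cdot(I/D)$ and

$$
y^{(m)}=\big(\ln\operatorname{tr}\varphi_0^*(A)-l\big)\,1_{\{c_m\le1/2\}} .
$$

If $c_m>1/2$, both bounds are immediate. Suppose $c_m\le1/2$. Since $Z_1=\Phi^{(m)*}\cdot Z_{m+1}$, we have $h(A,Z_1)\le2\operatorname{artanh}c_m\le3c_m$. By (3.1) and positivity of $\varphi_0^*$, it follows that $|\xi_0-y^{(m)}|\le3c_m\le 3/2$. This gives both bounds. ∎

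### 3.3. Reduction without moments

For positive definite $A$, let $\beta(A)=h(A,I)=\ln\big(\lambda_{\max}(A)/\lambda_{\min}(A)\big)$. Define the stationary sequence

$$
b_n=\sup_{k\ge0}\beta\big(\Phi_{n-k,n}(I)\big).
$$

**Lemma 3.3.** *Almost surely $b_0<\infty$. There is an almost surely finite random variable $K$ such that, for all $n\ge\tau$,*

$$
\sup_{X,Y\in\mathbb S_D}\Big|\ln\langle Y,\Phi^{(n)}(X)\rangle-\sum_{k=1}^nx_k\Big|\le K+b_n. \tag{3.3}
$$

*Proof.* By stationarity, $\Phi_{-N,0}$ is strictly positive with probability at least $\mathbb P(\tau\le N)$. So almost surely it is strictly positive for some $N$. Then $\beta$ is bounded on the compact set $\Phi_{-N,0}(\mathbb S_D)$. For $k\ge N$, the matrix $\Phi_{-k,0}(I)$ is a positive multiple of an element of this set. For each $k<N$ it is positive definite. Hence $b_0<\infty$.

By compactness and strict positivity, there is $K<\infty$ such that

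$$
e^{-K}\Phi^{(\tau)}(I)\le\Phi^{(\tau)}(X)\le\Phi^{(\tau)}(I)\qquad(X\in\mathbb S_D).
$$

Applying $\Phi_{\tau,n}$ gives the same inequalities for $\Phi^{(n)}$. By (2.1), $\Phi^{(n)*}(Z_{n+1})=e^{x_1+\cdots+x_n}Z_1$, so

$$
\sum_{k=1}^nx_k=\ln\langle Z_{n+1},\Phi^{(n)}(I)\rangle .
$$

Both $\langle Z_{n+1},\Phi^{(n)}(I)\rangle$ and $\langle Y,\Phi^{(n)}(I)\rangle$ lie between the extreme eigenvalues of $\Phi^{(n)}(I)$. Their logarithms therefore differ by at most $b_n$. ∎

In particular, the sequence $\Gamma_n(X_n,Y_n)-S_n$ is tight.

## 4. Proof of the Central Limit Theorem

We use Gordin's method [9] of martingale approximation. Put $\ell(n)=\sqrt{n\ln\ln(n+16)}\ge\sqrt n$, and write $S_n(f)=\sum_{k=1}^nf\circ\theta^k$.

**Proposition 4.1.** *Under the hypotheses of Theorem 1, there is $\zeta_0\in L^2(\mathcal F^0)$ with $\mathbb E[\zeta_0|\mathcal F^1]=0$ such that $s_n^2/n\to\mathbb E\zeta_0^2$ and, with $M_n=S_n(\zeta_0)$,*

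$$
\frac1{\sqrt n}\max_{k\le n}|S_k-M_k|\to0\ \text{ in probability},\qquad\frac{S_n-M_n}{\ell(n)}\to0\ \text{ a.s.} \tag{4.1}
$$

This is a general fact about stationary sequences, and we use it only as a tool. Its distributional consequences are in [7, 14, 21]. The almost sure invariance principle is due to Rio [25] for strongly mixing sequences, and to Cuny [4] under the Maxwell–Woodroofe condition. We give a proof because we need the almost sure statement for a reverse filtration.

### 4.1. Proof of Proposition 4.1 under (DR)

Put $g_0=\sum_{n\ge1}\mathbb E[\xi_{-n}|\mathcal F^0]$ and $g_k=g_0\circ\theta^k$. By (DR), both $g_0$ and $\xi_0g_0$ are integrable. Also $\mathbb E[\xi_0g_0]=\sum_{n\ge1}\mathbb E[\xi_0\xi_n]$, and this series converges absolutely. We have $g_1=\mathbb E[\xi_0+g_0|\mathcal F^1]$. So the variables $\zeta_k=\xi_k+g_k-g_{k+1}$ satisfy $\mathbb E[\zeta_k|\mathcal F^{k+1}]=0$ and

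$$
S_n-M_n=g_{n+1}-g_1. \tag{4.2}
$$

*Square integrability.* Let $\chi_a(x)=x^2$ for $|x|\le a$, and $\chi_a(x)=2a|x|-a^2$ otherwise. This function is convex and Lipschitz. Since $g_1+\zeta_0=g_0+\xi_0$, stationarity gives

$$
\mathbb E\big[\chi_a(g_1+\zeta_0)-\chi_a(g_1)-\chi_a'(g_1)\zeta_0\big]=\mathbb E\big[\chi_a(g_0+\xi_0)-\chi_a(g_0)\big].
$$

The left integrand lies in $[0,\zeta_0^2]$ and tends to $\zeta_0^2$ as $a\to\infty$. The right integrand is dominated by $2|g_0\xi_0|+\xi_0^2$. Fatou's lemma shows that $\zeta_0\in L^2$. Dominated convergence then gives

$$
\mathbb E\zeta_0^2=\mathbb E\xi_0^2+2\sum_{n\ge1}\mathbb E[\xi_0\xi_n]=\lim_n s_n^2/n. \tag{4.3}
$$

*The remainder.* By (4.2), it remains to show that $g_n=o(\sqrt n)$ almost surely. Choose $a$ such that $\mathcal A=\{|g_0|\le a\}$ has positive probability. Let $\nu=\min\{k\ge1:|g_{-k}|\le a\}$. Kac's formula for $\theta^{-1}$ states that

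$$
\mathbb E\Big[1_{\mathcal A}\sum_{k=1}^\nu f\circ\theta^{-k}\Big]=\mathbb Ef\qquad(f\ge0).
$$

Let $J_N=1_{\mathcal A}\max_{0\le k\le\nu\wedge N}|g_{-k}|$. This variable is in $L^2$, because the increments of $(g_k)$ are. Squaring the identity $g_{1-k}+\zeta_{-k}=g_{-k}+\xi_{-k}$ gives

$$
g_{-k}^2-g_{1-k}^2\le2g_{1-k}\zeta_{-k}+\zeta_{-k}^2+2|g_{-k}\xi_{-k}|. \tag{4.4}
$$

The variables $1_{\mathcal A\cap\{\nu\ge k\}}\,g_{1-k}\zeta_{-k}$ are martingale differences for the increasing filtration $(\mathcal F^{-k})_{k\ge0}$. By Davis's inequality, the expected maximum modulus of their first $N$ partial sums is at most

$$
C\,\mathbb E\Big[J_N\Big(1_{\mathcal A}\sum_{k=1}^\nu\zeta_{-k}^2\Big)^{1/2}\Big]\le C\|J_N\|_2\|\zeta_0\|_2 .
$$

Summing (4.4) and using Kac's formula once more, we obtain

$$
\|J_N\|_2^2\le a^2+\mathbb E\zeta_0^2+2\mathbb E|g_0\xi_0|+2C\|J_N\|_2\|\zeta_0\|_2 .
$$

Hence $J=\lim_NJ_N$ is in $L^2$. By the Borel–Cantelli lemma, $J\circ\theta^n=o(\sqrt n)$ almost surely.

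Let $n'=\min\{k\ge n:|g_k|\le a\}$. Then $|g_n|\le J\circ\theta^{n'}$, and $n'/n\to1$ by Birkhoff's theorem. Thus $g_n=o(\sqrt n)$ almost surely. ∎

### 4.2. Proof of Proposition 4.1 under (MW)

The strategy, a dyadic decomposition combined with maximal inequalities, is that of [4, 21].

**Lemma 4.2.** *Let $N\ge1$, and let $\delta\in L^2(\mathcal F^0)$ satisfy $\mathbb E[\delta|\mathcal F^N]=0$. Put $\Sigma_n=\sum_{k=1}^n\delta\circ\theta^{kN}$. Then, with a universal constant $C$,*

$$
\big\|\max_{k\le n}|\Sigma_k|\big\|_2\le4\sqrt n\,\|\delta\|_2,\qquad\mathbb E\sup_n\frac{|\Sigma_n|}{\ell(n)}\le C\|\delta\|_2 .
$$

*Proof.* Normalize so that $\|\delta\|_2=1$. For fixed $n$, the sequence $k\mapsto\Sigma_n-\Sigma_{n-k}$ is a martingale. Twice its maximum modulus dominates $\max_{k\le n}|\Sigma_k|$. So Doob's inequality gives the first bound.

Let $q_k=(\delta^2+\mathbb E[\delta^2|\mathcal F^N])\circ\theta^{kN}$. We use the inequality $e^{z-z^2/2}\le1+z+z^2/2$, as in [1]. It shows that $\exp(\lambda\,\delta\circ\theta^{kN}-\lambda^2q_k/2)$ has conditional mean at most one given $\mathcal F^{(k+1)N}$, for every real $\lambda$. The maximal inequality for positive supermartingales then yields

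$$
\mathbb P\Big(\max_{k\le n}|\Sigma_k|>2x,\ \sum_{k\le n}q_k\le y\Big)\le2e^{-x^2/(2y)} .
$$

By the maximal ergodic inequality, $\mathbb P(\sup_n n^{-1}\sum_{k\le n}q_k>z^{3/2})\le2z^{-3/2}$. Take $n=2^j$, $x=z\ell(2^j)$ and $y=2^jz^{3/2}$, and sum over $j$. For $z\ge16$ this gives

$$
\mathbb P\Big(\sup_j\frac{\max_{k\le2^j}|\Sigma_k|}{\ell(2^j)}>2z\Big)\le2z^{-3/2}+2\sum_{j\ge0}\big(\ln(2^j+16)\big)^{-\sqrt z/2}\le2z^{-3/2}+Ce^{-\sqrt z/2}.
$$

The right side is integrable in $z$, and $\ell(2n)\le C\ell(n)$. The second bound follows. ∎

Define a contraction $P$ of $L^2(\mathcal F^0)$ by $Pf=\mathbb E[f\circ\theta^{-1}|\mathcal F^0]$. Then $(P^Nf)\circ\theta^N=\mathbb E[f|\mathcal F^N]$. Define also

$$
\|f\|_*=\sup_n\frac{\|\max_{k\le n}|S_k(f)|\|_2}{\sqrt n}+\mathbb E\sup_n\frac{|S_n(f)|}{\ell(n)} .
$$

This norm dominates $\|f\|_2$ and is countably subadditive. We claim that

$$
\|(1-P^N)u\|_*\le C\sqrt N\,\|u\|_2\qquad\big(u\in L^2(\mathcal F^0),\ N\ge1\big). \tag{4.5}
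$$

Let $f=(1-P^N)u$. For $n<N$, the bound $\max_{k\le n}|S_k(f)|\le\sqrt n\,S_N(f^2)^{1/2}$ is enough. For $n\ge N$, write

$$
f=\delta+(u'\circ\theta^N-u'),\qquad\delta=u-\mathbb E[u|\mathcal F^N],\quad u'=P^Nu. \tag{4.6}
$$

Split the partial sums of $\delta$ according to residues modulo $N$. Up to time $n$, each of the $N$ pieces has at most $\lceil n/N\rceil\le2n/N$ terms, and $\ell(\lceil n/N\rceil)\le\sqrt{2/N}\,\ell(n)$. So Lemma 4.2 bounds the contribution of $\delta$ by $C\sqrt N\|u\|_2$.

Up to time $n$, the partial sums of $u'\circ\theta^N-u'$ are bounded in modulus by $2\sqrt N\,S_{2n}(u'^2)^{1/2}$. The maximal ergodic inequality gives $\mathbb E\sup_n(S_n(u'^2)/n)^{1/2}\le2\|u'\|_2$. This proves (4.5).

Now put $\bar\xi_N=N^{-1}\sum_{n=1}^NP^n\xi_0$. Then $\|\bar\xi_N\|_2=e_N/N$ and $\bar\xi_N-\bar\xi_{2N}=\frac12(1-P^N)\bar\xi_N$. Therefore

$$
\xi_0=(1-P)\xi_0+\sum_{j\ge0}\tfrac12\big(1-P^{2^j}\big)\bar\xi_{2^j}=:\sum_{j\ge-1}f^{(j)} .
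$$

By (4.5) and (MW), $\sum_j\|f^{(j)}\|_*<\infty$.

Each $f^{(j)}$ lies in the range of $1-P$. By (4.6) with $N=1$, it is the sum of an $L^2$ coboundary and a variable $\zeta^{(j)}\in L^2(\mathcal F^0)$ with $\mathbb E[\zeta^{(j)}|\mathcal F^1]=0$. Hence

$$
\|\zeta^{(j)}\|_2=\lim_n n^{-1/2}\|S_n(f^{(j)})\|_2\le\|f^{(j)}\|_*,
$$

and Lemma 4.2 gives $\|\zeta^{(j)}\|_*\le C\|f^{(j)}\|_*$.

Set $\zeta_0=\sum_j\zeta^{(j)}$. Then $\xi_0-\zeta_0$ is a $\|\cdot\|_*$-limit of $L^2$ coboundaries. For such a coboundary, the maximum modulus of the first $n$ partial sums is $o(\sqrt n)$, both in $L^2$ and almost surely. Passing to the limit gives (4.1), with the first convergence in $L^2$. In particular $s_n^2/n\to\mathbb E\zeta_0^2$. ∎

### 4.3. Proof of Theorem 1

The sequence $(\zeta_0\circ\theta^{-k})_{k\ge1}$ is a stationary ergodic sequence of square integrable martingale differences. Its partial sums $M'_k$ satisfy Donsker's invariance principle with variance $\sigma^2=\mathbb E\zeta_0^2$ [2, Theorem 23.1]. The vector $(M_k)_{k\le n}$ has the law of $(M_n'-M'_{n-k})_{k\le n}$. So $(M_k)$ satisfies the same invariance principle.

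Proposition 4.1 and Lemma 3.3 now give the central limit theorem. Under (DR), the variance formula is (4.3). If $\sigma=0$, then $S_n=g_{n+1}-g_1$ is tight, and hence so is $\Gamma_n(X_n,Y_n)$. Conversely, tightness forces the limit law to be degenerate. ∎

## 5. Mixing conditions

We first bound the mean contraction coefficient. Estimates of this kind, including the last assertion below, go back to [11, §6].

**Lemma 5.1.** *For $m\ge1$,*

$$
t_{3m}\le t_m^2+\alpha_m,\qquad t_{3m}\le t_m(t_m+\rho_m).
$$

*If $\rho_n\to0$, then $t_m=O(m^{-k})$ for every $k$.*

*Proof.* By Lemma 3.1, $c_{3m}\le c_m\cdot(c_m\circ\theta^{2m})$. The two factors are measurable with respect to $\mathcal F_m$ and $\mathcal F^{2m+1}$, and they take values in $[0,1]$. Writing each as an integral of indicators shows that their covariance is at most $\alpha_m$. It is also at most $\rho_m\operatorname{Var}(c_m)\le\rho_mt_m$.

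If $\rho_n\to0$, then for every $\varepsilon>0$ we have $t_{3m}\le\varepsilon t_m$ for all large $m$. Together with monotonicity, this gives the last assertion. ∎

### 5.1. Strong mixing

In the next lemma, $V_0$ may depend on the entire future, so it cannot be decoupled from either of the other factors. We decouple only $c_m$ from $V_n$. This produces a function $F$ that contracts under the recursion of Lemma 5.1.

**Lemma 5.2.** *Let $V_0\ge0$ be $\mathcal F^0$-measurable and satisfy* (Q), *and put $V_n=V_0\circ\theta^n$. Then*

$$
\sum_{n\ge1}\mathbb E\big[V_0\,c_{\lfloor n/2\rfloor}V_n\big]<\infty .
$$

*Proof.* Write $Q=Q_{V_0}$, which vanishes on $[1,\infty)$, and $H(x)=\mathbb P(V_0>x)$. Put

$$
G(s)=\int_0^sQ(u)^2du,\qquad F(s)=\sqrt{G(1)\,s\,G(s)} .
$$

Let $m=\lfloor n/2\rfloor$. The variable $c_m$ is $\mathcal F_m$-measurable, $V_n$ is $\mathcal F^n$-measurable, and $n-m\ge m$. So for $x,y\ge0$,

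$$
\begin{aligned}
\mathbb E\big[1_{\{V_0>x\}}\,c_m1_{\{V_n>y\}}\big]&\le\min\{H(x),\,H(y),\,t_mH(y)+\alpha_m\}\\
&\le\min\{H(x),t_mH(y)\}+\min\{H(x),H(y),\alpha_m\}.
\end{aligned}
$$

Integrate over $x$ and $y$, using that $u<H(x)$ if and only if $x<Q(u)$. With the Cauchy–Schwarz inequality, this gives

$$
\mathbb E[V_0c_mV_n]\le\int_0^{t_m}Q(u)\,Q(u/t_m)\,du+G(\alpha_m)\le F(t_m)+G(\alpha_m).
$$

By (Q), $\sum_mG(\alpha_m)<\infty$. It remains to prove that $\sum_mF(t_m)<\infty$.

The function $G$ is non-decreasing and concave, with $G(0)=0$. This has three consequences:

- $F$ is non-decreasing and $F(s)/s$ is non-increasing, so $F$ is subadditive;
- $F(s)\le G(s)$ for $s\le1$, because $sG(1)\le G(s)$;
- $F(s^2)\le\sqrt s\,F(s)$ for $s\le1$.

Lemma 5.1 therefore gives

$$
F(t_{3m})\le\sqrt{t_m}\,F(t_m)+G(\alpha_m).
$$

Put $u_j=3^jF(t_{3^j})$. Since $t_m\to0$, for all large $j$ we have

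$$
u_{j+1}\le\tfrac12u_j+3^{j+1}G(\alpha_{3^j}).
$$

The last term is summable by Cauchy condensation, so $\sum_ju_j<\infty$. Condensation again gives $\sum_mF(t_m)<\infty$. ∎

*Proof of Theorem 2(A).* Rio's covariance inequality [24] states that

$$
|\operatorname{Cov}(f,g)|\le4\int_0^{\alpha_m}Q_fQ_g
$$

for $g\in L^2(\mathcal F_k)$ and $f\in L^2(\mathcal F^{k+m})$.

Let $n\ge2$, $m=\lfloor n/2\rfloor$ and $f=U_n\operatorname{sgn}\mathbb E[\xi_0|\mathcal F^n]$. By Lemma 3.2, and since $U_n\ge2$,

$$
\begin{aligned}
\mathbb E\big[U_n\,|\mathbb E[\xi_0|\mathcal F^n]|\big]&=\operatorname{Cov}(f,y^{(m)})+\operatorname{Cov}(f,\xi_0-y^{(m)})\\
&\le4\int_0^{\alpha_m}Q_{U_0}^2+(2+\mathbb EU_0)\,\mathbb E[U_0c_mU_n].
\end{aligned}
$$

The variable $U_0$ satisfies (Q). So the first term is summable in $n$, and the second is summable by Lemma 5.2. This proves (DR). ∎

### 5.2. Logarithmic $\rho$-mixing rates

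In this subsection, $W_0\in L^2$ and $\sum_j\rho_{2^j}<\infty$. We set $m=m(n)=\lceil n^{1/3}\rceil$, so that $\sum_j\rho_{m(2^j)}<\infty$.

We first recall the classical variance bound

$$
\operatorname{Var}S_n(f)\le Cn\operatorname{Var}f\qquad\text{for every square integrable function $f$ of }\varphi_0, \tag{5.1}
$$

where $C$ does not depend on $f$. To check it, center $f$ and shift the second half of $S_{2n}(f)$ by $m$. This changes at most $2m$ terms, so

$$
\|S_{2n}(f)\|_2\le\sqrt{2(1+\rho_m)}\,\|S_n(f)\|_2+2m\|f\|_2 .
$$

Iteration proves (5.1) for powers of two, and the binary expansion of $n$ gives the general case.

Let $V_k=2+|l|+W_k$. This is a function of $\varphi_k$, and $V_k\ge U_k$. Define

$$
R_n=\sum_{k=1}^nV_k\cdot(c_m\circ\theta^k).
$$

This variable is $\mathcal F_{n+m}$-measurable. It will serve as a local majorant for the non-local part of $S_n$.

**Lemma 5.3.** *We have $\mathbb ER_n\le C/n$ and $\|R_n\|_2\le C\sqrt n$.*

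*Proof.* By Lemma 5.1, $\|c_m\|_2\le\sqrt{t_m}\le Cn^{-2}$. So $\mathbb ER_n\le n\|V_0\|_2\|c_m\|_2\le C/n$. Next,

$$
0\le R_n\le\sqrt n\,S_n(c_m)+S_n\big(V_01_{\{V_0>\sqrt n\}}\big).
$$

The first term has $L^2$ norm at most $n^{3/2}\|c_m\|_2\le C$. The second has mean at most $\sqrt n\,\mathbb EV_0^2$. By (5.1), its variance is at most $Cn\,\mathbb EV_0^2$. ∎

*Proof of Theorem 2(B).* Let $T_n=S_n(y^{(m)})$. This variable is $\mathcal F_{n+m}$-measurable, and $|S_n-T_n|\le2R_n$ by Lemma 3.2. Hence

$$
\big|\mathbb E[S_n|\mathcal F^{n+2m}]\big|\le\big|\mathbb E[T_n|\mathcal F^{n+2m}]\big|+2\,\mathbb E[R_n|\mathcal F^{n+2m}].
$$

Every $f\in L^2(\mathcal F_{n+m})$ satisfies $\|\mathbb E[f|\mathcal F^{n+2m}]\|_2\le|\mathbb Ef|+\rho_m\|f\|_2$. Apply this to both terms, noting that $|\mathbb ET_n|\le2\mathbb ER_n$ and $\|T_n\|_2\le s_n+2\|R_n\|_2$. We get

$$
\big\|\mathbb E[S_n|\mathcal F^{n+2m}]\big\|_2\le4\,\mathbb ER_n+\rho_m\big(s_n+4\|R_n\|_2\big).
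$$

The left side equals $\|\mathbb E[S_n\circ\theta^{-2m}|\mathcal F^n]\|_2$. Also $\|S_n-S_n\circ\theta^{-2m}\|_2\le4m\|\xi_0\|_2$. So Lemma 5.3 gives

$$
e_n\le\rho_m\big(s_n+C\sqrt n\big)+Cn^{1/3}. \tag{5.2}
$$

Since $S_n\circ\theta^n$ is $\mathcal F^{n+1}$-measurable, we have $s_{2n}^2\le2s_n^2+2s_ne_n$. Thus $s_{2n}\le\sqrt2(s_n+e_n)$. Put $u_j=2^{-j/2}s_{2^j}$. By (5.2) there is a summable sequence $(\varepsilon_j)$ with

$$
2^{-j/2}e_{2^j}\le\varepsilon_j(1+u_j),\qquad\text{and hence}\qquad1+u_{j+1}\le(1+\varepsilon_j)(1+u_j).
$$

The second inequality shows that $(u_j)$ is bounded. The first then gives (MW). ∎

### 5.3. $\rho$-mixing without a rate

*Proof of Theorem 3.* Fix $2<r<\min(p,3)$. By Lemma 3.2 and Hölder's inequality,

$$
\|\xi_0-y^{(m)}\|_r\le2\|U_0\|_p\,t_m^{1/r-1/p}.
$$

By Lemma 5.1, this is summable in $m$. Define

$$
T_n=\sum_{k=1}^n\big(y^{(n-k)}-\mathbb Ey^{(n-k)}\big)\circ\theta^k .
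$$

Then $T_n$ is a centered function of $\varphi_1,\dots,\varphi_n$, and $\sup_n\|S_n-T_n\|_r<\infty$. By Lemma 3.3, it suffices to prove the theorem for $T_n$, with $z_n=\|T_n\|_2$ in place of $s_n$. For this we follow Ibragimov's argument [12].

Shifting a Birkhoff sum by $q$ changes at most $2q$ terms. So for fixed $k,q\ge1$,

$$
\|T_{n+n'}-T_n-T_{n'}\circ\theta^{n+q}\|_r\le C_q\qquad(n,n'\ge1), \tag{5.3}
$$

$$
\Big\|T_N-\sum_{i=0}^{k-1}T_n\circ\theta^{i(n+q)}\Big\|_r\le C_{k,q}\qquad(n=\lfloor N/k\rfloor). \tag{5.4}
$$

*Step 1: the variance.* Choose $q$ with $\rho_q\le1/2$. Then (5.3) gives $z_N\ge z_n/\sqrt2-C$ for all $N>n$. So $(z_n)$ is either bounded, which is case 1, or tends to infinity. Assume the latter.

The sum in (5.4) has variance within $k^2\rho_qz_n^2$ of $kz_n^2$. Let $N\to\infty$ and then $q\to\infty$. For each fixed $k$ we obtain

$$
z_N^2/z_{\lfloor N/k\rfloor}^2\to k. \tag{5.5}
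$$

The case $k=2$ gives $z_N^2=N^{1+o(1)}$.

*Step 2: the $r$-th moment.* Let $a_n=\|T_n\|_r$, $A=|T_n|$ and $B=|T_n|\circ\theta^{n+q}$. We have

$$
(A+B)^r\le A^r+B^r+C_r(A^{r-1}B+AB^{r-1}).
$$

By Hölder's inequality and the definition of $\rho_q$,

$$
\mathbb E[A^{r-1}B]\le a_n^{r-2}\big(\mathbb E[A^{r/2}B^{r/2}]\big)^{2/r}\le a_n^{r-2}\big(z_n^r+\rho_qa_n^r\big)^{2/r}\le a_n^{r-2}z_n^2+\rho_q^{2/r}a_n^r .
$$

The same bound holds for $\mathbb E[AB^{r-1}]$.

Fix $\lambda\in(2^{1/r},2^{1/2})$. Take $q$ large, and use Young's inequality $a^{r-2}z^2\le\varepsilon a^r+C_\varepsilon z^r$ with $\varepsilon$ small. Then (5.4) with $k=2$ gives

$$
a_N\le\lambda a_n+C(z_n+1),\qquad n=\lfloor N/2\rfloor .
$$

By (5.5), there is $\lambda'<1$ such that $a_N/z_N\le\lambda'a_n/z_n+C$ for all large $N$. Hence $a_N\le Cz_N$ for all large $N$.

*Step 3: characteristic functions.* Fix $t\in\mathbb R$ and an integer $k\ge \max(1,t^2)$, and let $n=\lfloor N/k\rfloor$. By (5.4),

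$$
\Big|\mathbb Ee^{itT_N/z_N}-\big(\mathbb Ee^{itT_n/z_N}\big)^k\Big|\le|t|\,C_{k,q}/z_N+4k\rho_q .
$$

Since $q$ is arbitrary, the left side tends to zero. Taylor's formula gives

$$
\Big|\mathbb Ee^{itT_n/z_N}-1+\frac{t^2z_n^2}{2z_N^2}\Big|\le|t|^r(a_n/z_N)^r .
$$

By (5.5) and Step 2, it follows that

$$
\limsup_{N\to\infty}\Big|\mathbb Ee^{itT_N/z_N}-\Big(1-\frac{t^2}{2k}\Big)^k\Big|\le C|t|^rk^{1-r/2},
$$

where $C$ does not depend on $k$. Letting $k\to\infty$ completes the proof. ∎

## 6. Proof of the invariance principles

For the central limit theorem, tightness of the error in (3.3) was enough. The invariance principles need an almost sure bound. We obtain one from the increments of $b_n^2$, which avoids having to prove that $b_0\in L^2$.

**Lemma 6.1.** *Under the hypotheses of Theorem 4, $b_n=o(\sqrt n)$ almost surely.*

*Proof.* Let $V_k=2+|l|+W_k$ as before. We first show that

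$$
\sum_{k\ge1}\mathbb E[V_0\,c_{k-1}V_k]<\infty. \tag{6.1}
$$

If $W_0$ satisfies (Q), this follows from Lemma 5.2, since $c_{k-1}\le c_{\lfloor k/2\rfloor}$.

In the $\rho$-mixing case, we average over translates before decoupling. Let $m=\lceil n^{1/3}\rceil\le n$. By stationarity and positivity of all terms,

$$
\sum_{k=4n}^{8n-1}\mathbb E[V_0c_{k-1}V_k]\le\frac1n\sum_{i=1}^n\sum_{k=4n}^{8n-1}\mathbb E\big[V_i\,(c_m\circ\theta^i)\,V_{i+k}\big]\le\frac1n\,\mathbb E\Big[R_n\sum_{k=4n+1}^{9n}V_k\Big].
$$

The variable $R_n$ is $\mathcal F_{2n}$-measurable. By (5.1) and Lemma 5.3, the right side is at most

$$
5\,\mathbb EV_0\,\mathbb ER_n+\frac{C\rho_n\|R_n\|_2}{\sqrt n}\le C\Big(\frac1n+\rho_n\Big).
$$

Summing over $n=2^j$ proves (6.1).

For every state $Y$ we have $\langle Y,\varphi_k(I)\rangle=\|\varphi_k^*(Y)\|$. So the eigenvalues of $\varphi_k(I)$ lie between $v(\varphi_k^*)$ and $\|\varphi_k^*\|$, and $h(\varphi_k(I),I)\le W_k$. The triangle inequality and (3.2) give $\beta(\varphi_1(A))\le\beta(A)+W_1$ for positive definite $A$. Therefore

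$$
b_1\le b_0+W_1 .
$$

The same two facts give

$$
b_0\le\sum_{k\ge0}h\big(\Phi_{-k,0}(\varphi_{-k}(I)),\,\Phi_{-k,0}(I)\big)\le\sum_{k\ge0}W_{-k}\,(c_k\circ\theta^{-k}).
$$

Hence $\mathbb E[b_0W_1]\le\sum_{k\ge0}\mathbb E[W_0c_kW_{k+1}]$, which is finite by (6.1). It follows that

$$
(b_1^2-b_0^2)^+\le2b_0W_1+W_1^2\in L^1 .
$$

Birkhoff's theorem applies to functions with integrable positive part. So $(b_n^2-b_0^2)/n$ converges almost surely in $[-\infty,\infty)$. Since $(b_n)$ is stationary and finite, this sequence tends to $0$ in probability. The almost sure limit is therefore $0$. ∎

*Proof of Theorem 4.* By Theorem 2, Proposition 4.1 applies. By Lemmas 3.3 and 6.1,

$$
\max_{k\le n}\ \sup_{X,Y\in\mathbb S_D}|\Gamma_k(X,Y)-S_k|=o(\sqrt n)\quad\text{a.s.}
$$

In view of (4.1), it suffices to prove both assertions for $M_n$. The first was proved in §4.3.

For the second we use a theorem of Cuny and Merlevède [6, Corollary 2.5]. It states that the partial sums of a stationary ergodic sequence of square integrable reverse martingale differences can be coupled with sums of independent centered Gaussian variables of the same variance, with error $o(\sqrt{n\ln\ln n})$ almost surely. This applies to $(M_n)$. The last claim follows from the law of the iterated logarithm for Gaussian sums. ∎

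## 7. A counterexample

We prove Theorem 5. The construction spreads one rare, very large loss evenly over many steps. Each increment is then small enough to be square integrable, while the total loss is not.

**The process.** Let $\Omega=\{0,1\}^{\mathbb Z}$, with the fair coin measure and the shift $\theta$. Let $N_k=\min\{i\ge0:\omega_{k-i}=1\}$. For $j\ge1$ put

$$
m_j=4^j,\qquad a_j=2^{m_j}m_j^{-3/4}.
$$

For $i\ge1$ define

$$
K_i=\begin{cases}\operatorname{diag}(e^{-a_j},1)&\text{if }m_j\le i<2m_j,\\ \operatorname{diag}(1,e^{-m_ja_j})&\text{if }i=2m_j,\\ I&\text{for all other }i.\end{cases}
$$

Note that

$$
K_{m_j}K_{m_j+1}\cdots K_{2m_j}=e^{-m_ja_j}I. \tag{7.1}
$$

Let $\psi_0(X)=\operatorname{tr}(X)I/2$ and $\psi_i(X)=K_i^{1/2}XK_i^{1/2}$ for $i\ge1$. Set $\varphi_k=\psi_{N_k}$.

These maps are self-adjoint quantum operations. They are non-destructive and preserve positive definiteness, and $\psi_0$ is strictly positive. So Assumption 1 holds.

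**Mixing.** The sequence $(N_k)$ is a stationary Markov chain with $\mathbb P(N_0=i)=2^{-i-1}$. For square integrable $f$,

$$
\mathbb E[f(N_n)\mid N_0=i]=2^{-n}f(i+n)+\text{a constant independent of }i .
$$

The variance of this conditional expectation is at most

$$
4^{-n}\sum_{i\ge0}2^{-i-1}f(i+n)^2\le2^{-n}\,\mathbb Ef(N_0)^2 .
$$

By the Markov property, $\rho_n\le2^{-n/2}$.

**The increment.** If $N_k=0$, then $x_k=0$ and $Z_k=I/2$. Suppose $N_0=i\ge1$, and let $L\ge i$ be the length of the run of zeros containing the site $0$. By (2.1), $Z_1$ is proportional to $K_{i+1}\cdots K_L$, and $x_0=\ln\operatorname{tr}(K_iZ_1)$. For $L'\ge i$ we have $\mathbb P(N_0=i,\,L\ge L')=2^{-L'-1}$. There are three cases.

- Let $m_j\le i<2m_j$. Then $|x_0|\le a_j$. If $L<2m_j$, the second diagonal entry of $Z_1$ is at least $1/2$, so $|x_0|\le\ln2$.
- Let $i=2m_j$. Then $|x_0|\le m_ja_j$. If $L<4m_j$, then $Z_1=I/2$, so $|x_0|\le\ln2$.
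- For all other $i$, $x_0=0$.

Therefore

$$
\begin{aligned}
\mathbb Ex_0^2&\le(\ln2)^2+\sum_j\big(m_j2^{-2m_j}a_j^2+2^{-4m_j}m_j^2a_j^2\big)\\
&=(\ln2)^2+\sum_j\big(m_j^{-1/2}+4^{-m_j}m_j^{1/2}\big)<\infty .
\end{aligned}
$$

**Failure of tightness.** Let $T_n=\ln\operatorname{tr}\Phi^{(n)}(I/2)-nl$. For $n\ge\tau$ this equals $\Gamma_n(I/2,I/2)+\ln2$. If $k\ge1$ and $\omega_k=1$, then $\Phi^{(k)}(I/2)$ is a multiple of $I$, so $T_{k+i}-T_k=T_i\circ\theta^k$.

Suppose that $T_n/\sqrt n$ is tight. Choose $A$ such that $\mathbb P(|T_k|>A\sqrt k)\le1/8$ for all $k$. Fix $n$, and let

$$
\kappa=\inf\{k\ge1:\ \omega_k=1,\ |T_k|>2A\sqrt n\}.
$$

Given $\kappa=k\le n$, the variable $T_n-T_k$ has the law of $T_{n-k}$ conditioned on $\omega_0=1$. That event has probability $1/2$. So $|T_n-T_k|\le A\sqrt n$ with conditional probability at least $3/4$. It follows that

$$
\mathbb P(\kappa\le n)\le\tfrac43\,\mathbb P(|T_n|>A\sqrt n)\le\tfrac16. \tag{7.2}
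$$

Now take $n=2^{2m_j+3}$. The distances between successive ones at positive sites are independent. Each equals $2m_j+1$ with probability $2^{-2m_j-1}=4/n$. With probability tending to one, $[1,n]$ contains more than $n/4$ ones. Hence, with probability at least $1-e^{-1}-o(1)$, there are successive ones at sites $1\le k<k'\le n$ with $k'-k=2m_j+1$. On this event, (7.1) gives

$$
|T_{k'}-T_k|\ge m_ja_j-(2m_j+1)|l|=m_j^{1/4}\sqrt{n/8}-(2m_j+1)|l| .
$$

For large $j$ this exceeds $4A\sqrt n$, which forces $\kappa\le n$. Since $1-e^{-1}>1/6$, this contradicts (7.2). Theorem 5 is proved. ∎

## References

1. B. Bercu and A. Touati, *Exponential inequalities for self-normalized martingales with applications*, Ann. Appl. Probab. 18 (2008).
2. P. Billingsley, *Convergence of Probability Measures*, Wiley, 1968.
3. R. C. Bradley, *The central limit question under ρ-mixing*, Rocky Mountain J. Math. 17 (1987).
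4. C. Cuny, *Invariance principles under the Maxwell–Woodroofe condition in Banach spaces*, Ann. Probab. 45 (2017).
5. C. Cuny, J. Dedecker and F. Merlevède, *Limit theorems for iid products of positive matrices*, arXiv:2301.02100.
6. C. Cuny and F. Merlevède, *Strong invariance principles with rate for "reverse" martingale differences and applications*, J. Theoret. Probab. 28 (2015); arXiv:1209.3677.
7. J. Dedecker and E. Rio, *On the functional central limit theorem for stationary processes*, Ann. Inst. H. Poincaré Probab. Statist. 36 (2000).
8. P. Doukhan, P. Massart and E. Rio, *The functional central limit theorem for strongly mixing processes*, Ann. Inst. H. Poincaré Probab. Statist. 30 (1994).
9. M. I. Gordin, *The central limit theorem for stationary processes*, Dokl. Akad. Nauk SSSR 188 (1969).
10. Y. Hafouta and L. Pathirana, *Limit theorems for disordered quantum trajectories*, arXiv:2609.40096.
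11. H. Hennion, *Limit theorems for products of positive random matrices*, Ann. Probab. 25 (1997).
12. I. A. Ibragimov, *A note on the central limit theorem for dependent random variables*, Theory Probab. Appl. 20 (1975).
13. M. Matsui, *Can we further improve the central limit theorem for stationary ρ-mixing sequences?*, arXiv:2609.04638.
14. M. Maxwell and M. Woodroofe, *Central limit theorems for additive functionals of Markov chains*, Ann. Probab. 28 (2000).
15. F. Merlevède and M. Peligrad, *The functional central limit theorem under the strong mixing condition*, Ann. Probab. 28 (2000).
16. R. Movassagh and J. Schenker, *Theory of ergodic quantum processes*, Phys. Rev. X 11 (2021).
17. R. Movassagh and J. Schenker, *An ergodic theorem for quantum processes with applications to matrix product states*, Comm. Math. Phys. 395 (2022).
18. L. Pathirana, *Central limit theorems for outcome records in disordered quantum trajectories*, arXiv:2603.28893.
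19. L. Pathirana and J. Schenker, *Law of large numbers and central limit theorem for ergodic quantum processes*, arXiv:2303.08992.
20. M. Peligrad, *On the central limit theorem for ρ-mixing sequences of random variables*, Ann. Probab. 15 (1987).
21. M. Peligrad and S. Utev, *A new maximal inequality and invariance principle for stationary sequences*, Ann. Probab. 33 (2005).
22. M. Peligrad, S. Utev and W. B. Wu, *A maximal $L_p$-inequality for stationary sequences and its applications*, Proc. Amer. Math. Soc. 135 (2007). (The scalar case of the implication in Theorem 2(B).)
23. A. Péneau, *Limit theorems for a strongly irreducible product of independent random matrices under optimal moment assumptions*, arXiv:2408.11474.
24. E. Rio, *Covariance inequalities for strongly mixing processes*, Ann. Inst. H. Poincaré Probab. Statist. 29 (1993).
25. E. Rio, *The functional law of the iterated logarithm for stationary strongly mixing sequences*, Ann. Probab. 23 (1995).
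26. E. Rio, *Asymptotic Theory of Weakly Dependent Random Processes*, Springer, 2017.
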